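# Trading Memory for Agents in Steady-State Strategy Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiagent steady-state synthesis, autonomous agents move in an MDP and must visit its vertices, or classes of vertices called colors, with prescribed long-run frequencies. It is known that $k$ memoryless agents are weaker than $k$ agents with memory.

We ask how many memoryless agents are needed to *replace* $k$ agents with unlimited memory. We characterize the strongly connected MDPs where a replacement always exists, and we show that its size is then linear in $k$. We also determine the worst-case order of the factor for $n$ vertices. In graphs, it is $\Theta(1)$ without colors and $\Theta(\log^3 n)$ with colors. In MDPs with probabilities bounded away from zero, it is $\Theta(n^2)$ without colors and $2^{\Theta(n)}$ with colors. For uncolored graphs, a polynomial-time algorithm computes a memoryless profile with at most $\lceil 3.15k\rceil$ agents, where $k$ is the optimum over all profiles.

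## 1 Introduction

Multiagent steady-state synthesis was introduced by Jonáš, Kučera, Kůr and Mačák [2025]. Several agents move independently in a Markov decision process (MDP) with colored vertices. An objective specifies, for each color, the minimal fraction of time in which some agent should occupy a vertex of that color.

For a fixed number of agents, Jonáš et al. prove that memoryless profiles cannot even approximate general ones. Memory lets the agents keep time and take turns, whereas memoryless agents waste effort on simultaneous visits. However, a designer who lacks memory has an obvious remedy, which is to deploy more agents. We study whether this works and what it costs. The *exchange rate* of a colored MDP is the least $r$ such that every objective met by $k$ agents with unlimited memory is also met by at most $rk$ memoryless agents.

**Our contribution.** The results fall into two groups.

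***I. Fundamental properties of the exchange rate.***

*I(a) Every color obeys a dichotomy.* Either finitely many agents can keep it occupied permanently, or every swarm of $k$ agents leaves it unattended with frequency at least $e^{-O(k)}$.

*I(b) Permanent occupation is the only obstacle to replacing memory by agents.* The rate is infinite iff some color can be occupied permanently with memory but not without it.

*I(c) The worst finite rate has four different orders of growth.* For at most $n$ vertices, they are as follows.

| | trivial coloring | arbitrary coloring |
|---|---|---|
| graphs | between $2.17$ and $4$ | $\Theta(\log^3 n)$ |
| MDPs (probabilities $\ge 1/5$) | $\Theta(n^2)$ | $2^{\Theta(n)}$ |

In particular, on uncolored graphs, quadrupling the swarm always compensates for the loss of memory, but doubling it does not.

***II. Synthesis algorithm with a guarantee.*** On uncolored graphs, it is NP-hard to decide whether two memoryless agents suffice [Jonáš et al., 2025]. The incremental algorithm of that paper comes with no bound on the number of agents it needs. We give a polynomial-time algorithm whose memoryless output is within a constant factor of the smallest *general* profile.

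**Related work.** For one agent, memoryless strategies approximate general ones [Brázdil et al., 2014]. For several agents, Jonáš et al. [2025; 2026] compare classes of profiles for steady-state and shortest-path objectives, always with equally many agents on both sides. To our knowledge, the exchange rate has not been considered. The comparison is in the spirit of resource augmentation [Sleator and Tarjan, 1985]. From [Jonáš et al., 2025] we borrow Round Robin strategy sharing and the use of the Chinese remainder theorem on cycles with a common vertex.

Our condition for permanent occupation comes from the characterization of sure weak synchronization by Doyen et al. [2019]. The gadget consisting of a random delay followed by a waiting vertex also comes from that area. Doyen and van den Bogaard [2022] show that without sure weak synchronization, the whole probability mass is in the target at most $2^n$ times. For I(a), we apply their pigeonhole argument at all probability thresholds simultaneously, and we also use their bound on the mass missing the target after $j$ steps.

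Two of the three logarithms for colored graphs have classical sources: set cover [Chvátal, 1979] and covering by translates of a set [Newman, 1967; Bollobás et al., 2011]. Integral flows are a standard tool in fleet sizing [Orlin, 1982].

## 2 The Model

We use the model of [Jonáš et al., 2025] and standard facts about finite Markov chains and MDPs [Puterman, 1994].

**Markov decision processes.** An MDP $D=(V,E,p)$ is a directed graph whose vertices are *non-deterministic* or *stochastic*. At a stochastic vertex, $p$ gives a positive distribution over the outgoing edges. $D$ is a *graph* if it has no stochastic vertices. Throughout, $D$ is strongly connected, $n=|V|\ge2$, and $\delta\in(0,\frac12]$ is a lower bound on the probabilities in $p$.

A *coloring* partitions $V$ into non-empty sets $V_c$. It is *trivial* if all of them are singletons.

For $S\subseteq V$, the set $\mathrm{Pre}(S)$ consists of the non-deterministic vertices with some successor in $S$ and the stochastic vertices with all successors in $S$.

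**Strategies and objectives.** A *history-dependent randomized (HR)* strategy picks an initial vertex and resolves the non-deterministic choices using the agent's own history. A *memoryless randomized (MR)* strategy uses only the current vertex. It is *full* if every edge has positive probability. A *profile* is a tuple of $k\geq 1$ strategies executed independently.

A profile *achieves* $\mu$ if, almost surely, for every color $c$ the long-run frequency of times when some agent is in $V_c$ equals $\mu(c)$. It *meets* an objective $\mathit{Obj}$ if it achieves some $\mu\ge\mathit{Obj}$. If $q_{i,t}$ is the probability that agent $i$ is outside $V_c$ at time $t$, bounded convergence gives

$$1-\mu(c)=\lim_{T\to\infty}\frac1T\sum_{t<T}\prod_{i=1}^k q_{i,t}.\tag{1}$$

Let $k_{HR}(\mathit{Obj})$ and $k_{MR}(\mathit{Obj})$ be the least sizes of HR and MR profiles meeting $\mathit{Obj}$, or $\infty$ if there is no such profile. The *exchange rate* of a colored MDP is

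$$\mathit{Rate}(D)=\sup\Big\{\frac{k_{MR}(\mathit{Obj})}{k_{HR}(\mathit{Obj})}\ :\ k_{HR}(\mathit{Obj})<\infty\Big\}.$$

**Recurrent strategies.** A finite-memory strategy is *recurrent* if it starts in a bottom strongly connected component (BSCC) of the Markov chain it induces. A profile of recurrent strategies always achieves some vector, because the product chain then also starts in a BSCC. Adding recurrent agents cannot decrease this vector.

Frequencies do not depend on finite prefixes, so we may assume that all MR strategies are recurrent. Suppose that an MR agent $i$ has period $d_i$ and invariant distribution $\mathbb I_i$, and occupies the cyclic class $S_{i,t}$ at time $t$. Then $q_{i,t}$ in (1) can be replaced by the periodic sequence

$$\bar q_{i,t}=1-d_i\,\mathbb I_i(V_c\cap S_{i,t}).\tag{2}$$

In particular, an MR profile has $\mu(c)=1$ iff for every $t$ some $S_{i,t}$ is contained in $V_c$.

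**Flows.** A *flow* is a circulation $x:E\to\mathbb R_{\ge0}$ that splits according to $p$ at the stochastic vertices. We write $x(v)$ for the amount passing through $v$, put $x(S)=\sum_{v\in S}x(v)$, and call $|x|=x(V)$ the *mass* of $x$. Every limit point of an agent's expected edge frequencies is a flow of mass 1. Summing over the agents, we obtain:

$$\text{if } k \text{ agents meet } \mathit{Obj}, \text{ then some flow } x \text{ of mass } k \text{ has } x(V_c)\ge \mathit{Obj}(c) \text{ for all } c.\tag{3}$$

Conversely, a flow $y$ of mass 1 that is positive on all edges defines a full MR strategy $\sigma_y$. It takes the edge $(u,v)$ with probability $y(u,v)/y(u)$, and its invariant distribution is $y$. We use $x^\circ$ for the positive flow of mass 1 induced by choosing edges uniformly. Finally, $\varphi(v)$ is the maximum of $x(v)$ over all flows of mass 1.

## 3 Fundamental Properties of the Exchange Rate

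This section states the results and explains the ideas behind them. The upper bound of Theorem 3(a) is proved in Section 4, and everything else in the Appendix.

A color $c$ is *guardable* if $S\subseteq \mathrm{Pre}^r(S)$ for some non-empty $S\subseteq V_c$ and $r\ge1$. It is *MR-guardable* if some recurrent MR strategy has a cyclic class contained in $V_c$. In a graph, every color is MR-guardable, since an agent can follow a simple cycle.

**Theorem 1.** *Let $c$ be a color.*

*(a) If $c$ is guardable, then a finite-memory profile with at most $2^n$ agents achieves $\mu(c)=1$.*

*(b) If $c$ is not guardable, then every $\mu$ achieved by an HR profile with $k$ agents satisfies $1-\mu(c)\ge e^{-k\Lambda}$, where $\Lambda=2^{n+1}n\ln(n/\delta)$.*

*(c) If $V_c=\{v\}$, then (b) also holds with $\Lambda=11\,n\ln(1/\delta)\,\varphi(v)$.*

As an example, consider the MDP with edges $v\to z$, $z\to z$, $z\to w$, $w\to w$, $w\to v$, where $z$ tosses a fair coin. The vertex $v$ is not guardable. Still, by waiting in $w$, an agent can be in $v$ at a given time with probability arbitrarily close to 1. Part (b) says that such reliable visits cannot be frequent enough to beat exponential decay.

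Autonomy is essential here. Suppose that a central controller dispatches one waiting agent per step. It fails only when $k$ agents, dispatched at distinct times, are all still delayed, and this has probability $2^{-\Omega(k^2)}$.

**Theorem 2.** *$\mathit{Rate}(D)$ is finite iff every guardable color is MR-guardable.*

The rate can be infinite. Let $v$ be stochastic with successors $a,b$, and add the edges $a\to b$, $b\to v$, $b\to a'$, $a'\to v$. Then $v\in\mathrm{Pre}^3(\{v\})$. However, the BSCC of every MR strategy contains $v,a,b$ and is aperiodic.

**Theorem 3.** *Let $D$ range over graphs.*

*(a) For the trivial coloring, $k_{MR}(\mathit{Obj})\le\lceil3.15\,k_{HR}(\mathit{Obj})\rceil$, and hence $\mathit{Rate}(D)\le4$. The supremum of $\mathit{Rate}(D)$ is at least $3-\sqrt e/2>2.17$.*

*(b) The largest exchange rate of a colored graph with at most $n$ vertices is $\Theta(\log^3n)$.*

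In the hard instances for (b), agents with memory synchronize across many cycles, and each cycle serves a color for a part of the time. Memoryless agents must serve each color from a single cycle. They pay one logarithm for choosing the cycles and one for placing agents on a cycle. The third arises because colors can demand logarithmically many different densities of agents.

**Theorem 4.** *Fix $\delta\le1/5$. The supremum of the finite exchange rates of MDPs with at most $n$ vertices is*

*(a) $\Theta(n^2)$ for the trivial coloring;*

*(b) $2^{\Theta(n)}$ for arbitrary colorings.*

In both lower bounds, an agent with memory waits until its position is almost certain, and then makes many reliable visits in a row. In (b), it makes exponentially many such visits to one color, although it cannot make infinitely many.

## 4 Memoryless Synthesis Algorithm

**Sharing a full strategy.** Let $D$ have period $d$ and cyclic classes $S_0,\dots,S_{d-1}$. We say that $K$ agents *share* $\sigma_y$ if they all use $\sigma_y$ and agent $i$ starts in $S_{i\bmod d}$.

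**Lemma 1.** *If $K$ agents share $\sigma_y$, and either $|V_c|=1$ or $d$ divides $K$, then $1-\mu(c)\le e^{-Ky(V_c)}$.*

*Proof.* We use (1) and (2). If $d\mid K$, then
$$1-\mu(c)=\prod_j\big(1-d\,y(V_c\cap S_j)\big)^{K/d}\le e^{-Ky(V_c)}.$$
If $V_c=\{v\}$, write $K=qd+s$ with $0\le s<d$, and put $a=d\,y(v)$. The class of $v$ hosts $q+1$ agents in $s$ out of every $d$ steps, and $q$ agents otherwise. Hence $1-\mu(c)=(1-a)^q(1-as/d)\le e^{-aK/d}$. ∎

**The algorithm.** Let $D$ be a graph with the trivial coloring, and let $\mathit{Obj}$ be rational. Algorithm 1 serves large demands deterministically and small demands by random walks.

> **Algorithm 1**
> 1. Compute a flow $x$ of minimal mass subject to $|x|\ge1$ and $x(v)\ge\mathit{Obj}(v)$ for all $v$.
> 2. Compute an integral flow $x'$ of minimal mass subject to $x'(v)\ge1$ whenever $\mathit{Obj}(v)>2/3$.
> 3. Decompose $x'$ into simple cycles. On each vertex of each cycle, place an agent that follows this cycle.
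> 4. Put $y=0.999\,x/|x|+0.001\,x^\circ$, and add $\lceil1.65|x|\rceil$ agents sharing $\sigma_y$.

The output meets $\mathit{Obj}$. Vertices with $\mathit{Obj}(v)>2/3$ are always occupied due to step 3. For the others, we use Lemma 1 and $1.65\cdot0.999>1.5\ln3$ to get
$$\mu(v)\ge1-3^{-1.5\,\mathit{Obj}(v)}\ge\mathit{Obj}(v).$$
The last inequality is an equality at $0$ and $2/3$, and it holds in between by concavity.

After splitting each vertex into an edge, step 2 is a minimum-cost circulation problem with integral bounds. Its integral and fractional optima therefore agree. The flow $1.5x$ is feasible, so step 3 uses $|x'|\le1.5|x|$ agents. The total is an integer smaller than $3.15|x|+1$, and $|x|\le k_{HR}(\mathit{Obj})$ by (3). This proves the upper bound of Theorem 3(a), also for irrational objectives.

Taking one cycle through each vertex shows that $|x|\le n^2$. Hence the algorithm runs in polynomial time.

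## Conclusions

Memory can be traded for agents at a linear rate unless it is needed to occupy some color permanently. Depending on whether colors and stochastic vertices are present, the worst rate is constant, polylogarithmic, quadratic, or exponential. The exact constant for uncolored graphs and the base of the exponential remain open.

## Appendix A: Proofs for Section 3

### A.1 A Proof of Theorem 1

A *$T$-clocked* strategy decides according to the current vertex and a step counter modulo $T$. Every BSCC of the induced chain contains all counter values. The *staggered profile* of such a strategy consists of $T$ agents started in one BSCC, one agent for each counter value.

**Part (a).** Let $S\subseteq\mathrm{Pre}^r(S)$. The sets $\mathrm{Pre}^j(S)$ with $j\ge1$ take all their values already for $j\le2^n$, so we may assume $r\le2^n$. An $r$-clocked strategy can keep the agent in $S$ at counter value $0$, and in $\mathrm{Pre}^{r-j}(S)$ at every other value $j$. These states form a closed set and so contain a BSCC. The corresponding staggered profile always has an agent in $S$.

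**Reduction to one agent.** Let $c$ be non-guardable. For a single strategy, let $X_t$ be the position at time $t$, let $p_t$ be its distribution, and put $\ell_t=-\ln(1-p_t(V_c))\in[0,\infty]$. It suffices to show that, for all strategies and all $H>0$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\min(H,\ell_t)\le\Lambda.\tag{4}$$

Indeed, for $k$ agents we have
$$\prod_iq_{i,t}\ge\exp\Big(-\sum_i\min(H,\ell_{i,t})\Big)-e^{-H},$$
because the right-hand side is non-positive if some $\ell_{i,t}$ exceeds $H$. By (1), (4) and Jensen's inequality, $1-\mu(c)\ge e^{-k\Lambda}-e^{-H}$. Now let $H\to\infty$.

**Part (b).** Put $\beta=\ln(n/\delta)$. Fix a threshold $h>\ln n$, and consider the non-empty sets $S_t=\{v:p_t(v)>e^{-h}\}$. Call $t$ an *$h$-leak* if
$$e^{-h-\beta}<p_{t+1}(u)\le e^{-h}\quad\text{for some vertex }u.$$
Every non-deterministic vertex of $S_t$ has a successor $u$ with $p_{t+1}(u)>e^{-h}/n$. Every successor $u$ of a stochastic vertex of $S_t$ has $p_{t+1}(u)>\delta e^{-h}$. Hence $S_t\subseteq\mathrm{Pre}(S_{t+1})$ unless $t$ is an $h$-leak.

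If $\ell_t>h$, then $S_t\subseteq V_c$. Suppose that $s<t$ both have this property and there is no $h$-leak in $[s,t)$. Then $S_s\subseteq\mathrm{Pre}^{t-s}(S_t)$, and so $S_s\ne S_t$ because $c$ is not guardable. Therefore
$$\#\{t<T:\ell_t>h\}\le2^n\big(1+\#\{t<T:t\text{ is an }h\text{-leak}\}\big).$$

For fixed $t$, the thresholds $h$ for which $t$ is an $h$-leak lie in $n$ intervals of length $\beta$. Integrating over $h$ gives
$$\sum_{t<T}\min(H,\ell_t)=\int_0^H\#\{t<T:\ell_t>h\}\,dh\le T\ln n+2^n(H+Tn\beta).$$
This proves (4), since $\ln n+2^nn\beta\le2^{n+1}n\beta$.

**Part (c).** Let $\eta(u)$ be the minimal expected time to reach $v$ from $u$, with $\eta(v)=0$. Let $\tau$ be the minimal expected return time to $v$. By following shortest paths, an agent visits $v$ within the next $n$ steps with probability at least $\delta^n$. So $\eta$ and $\tau$ are bounded by $n\delta^{-n}\le\delta^{-2n}$. A memoryless strategy attaining $\tau$ visits $v$ with frequency $1/\tau$. Thus, for every vertex $v$, guardable or not,

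$$\varphi(v)\ge1/\tau\ge\delta^{2n}.\tag{5}$$

For the non-guardable $v$, we claim that for all $j\ge1$,

$$\mathbb P(X_{s+j}\ne v\mid X_s=v)\ge\delta^{2n+4nj/\tau}.\tag{6}$$

First let $\tau\le4n$. We have $v\notin\mathrm{Pre}^j(\{v\})$. From outside $\mathrm{Pre}(S)$, the next vertex is outside $S$ with probability at least $\delta$. So the probability in (6) is at least $\delta^j$, which suffices.

Now let $\tau>4n$. Split $(0,\tau/2]$ into $n$ intervals of equal length. One of them, say $(\theta,\theta+\tau/(2n)]$, contains no value of $\eta$. Put $g=\max(0,\eta-\theta)$. Then $g(v)=0$, and all positive values of $g$ exceed $\tau/(2n)$.

By the optimality equations for $\eta$, one step from a vertex $u$ with $g(u)>0$ leads to an expected $g$-value of at least
$$g(u)-1\ge(1-2n/\tau)\,g(u).$$
The bound $(1-2n/\tau)g(u)$ holds trivially when $g(u)=0$. Moreover, one step from $v$ leads to an expected $g$-value of at least $\tau-1-\theta\ge1$. Since $1-a\ge4^{-a}$ on $[0,\frac12]$, we get
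$$\mathbb E[g(X_{s+j})\mid X_s=v]\ge(1-2n/\tau)^{j}\ge\delta^{4nj/\tau}.$$
As $g\le\delta^{-2n}$ and $g(v)=0$, inequality (6) follows.

Call a time $t$ *focused* if $p_t(v)>1/2$. The upper average of $p_t(v)$ is at most $\varphi(v)$, so the focused times have upper density at most $2\varphi(v)$. At all other times, $\ell_t\le2p_t(v)$. If $s<t$ are consecutive focused times, then (6) and $p_s(v)\geq\delta$ give
$$\ell_t\le\ln(1/\delta)\,\big(2n+1+4n(t-s)/\tau\big).$$
The first focused time contributes at most $H$ to the sum in (4). Using (5), the left-hand side of (4) is at most
$$2\varphi(v)+\ln(1/\delta)\big(2(2n+1)+4n\big)\varphi(v)\le11\,n\ln(1/\delta)\,\varphi(v).\qquad∎$$

### A.2 A Proof of Theorem 2 and of the Upper Bounds in Theorem 4

Suppose that $c$ is guardable but not MR-guardable. The objective asking only for frequency 1 at $c$ has $k_{HR}<\infty$ by Theorem 1(a), and $k_{MR}=\infty$ by (2).

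Conversely, suppose that all guardable colors are MR-guardable, and let $k$ agents meet $\mathit{Obj}$. For each guardable color, take a witnessing MR strategy and start one agent in each of its cyclic classes. These at most $n^2$ agents give frequency 1 to all guardable colors.

For the other colors, let $x_v$ be a flow of mass 1 attaining $\varphi(v)$, and put
$$y=\tfrac12x^\circ+\tfrac1{2n}\sum_vx_v.$$
By (5), $y(v)\ge\varphi(v)/(2n)\ge\delta^{2n}/(2n)$. Define
$$G=\begin{cases}22\,n^2\ln(1/\delta)&\text{for the trivial coloring,}\\ 2^{n+2}n^2\delta^{-2n}\ln(n/\delta)&\text{otherwise.}\end{cases}$$
Then $G\,y(V_c)\ge\Lambda$ for every non-guardable $c$, where $\Lambda$ is taken from Theorem 1(c) or 1(b), respectively.

Round $Gk$ up to a multiple $K$ of the period of $D$, and add $K$ agents sharing $\sigma_y$. By Lemma 1 and Theorem 1, they give every non-guardable $c$ frequency at least $1-e^{-k\Lambda}\ge\mathit{Obj}(c)$. Hence $k_{MR}(\mathit{Obj})\le Gk+n+n^2$. ∎

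### A.3 A Proof of the Lower Bound in Theorem 3(a)

Fix an even $P$ and $\varepsilon>0$. Choose $L$ so large that $[L,(1+\varepsilon)L]$ contains distinct odd primes $L_1,\dots,L_P$, and $1-a\ge e^{-(1+\varepsilon)a}$ for $0\le a\le1/L$.

The graph has a vertex $o$ with successors $u_1,u_2$, and $P$ internally disjoint paths leading back to $o$. Path $j$ starts in $u_1$ if $j\le P/2$, and in $u_2$ otherwise. It closes a cycle $C_j$ of length $L_j$. The objective is $1$ at $o$, $1/2$ at $u_1$ and $u_2$, and $1/P$ elsewhere.

**Agents with memory.** The graph is aperiodic, so for some $N$ any two vertices are connected by a walk of length exactly $N$. Take $\max_jL_j$ agents. In round $m=1,2,\dots$, and for each $j$ in turn, they spend $N$ steps moving to positions on $C_j$ that cover all its vertices, and then follow $C_j$ for $m$ steps. This achieves $\mathit{Obj}$, so $k_{HR}\le(1+\varepsilon)L$.

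**Memoryless agents.** Let $K$ MR agents meet $\mathit{Obj}$. Each agent is either *dedicated* to one cycle, or uses at least two cycles and is aperiodic. Let $\rho_j$ be the fraction of the vertices of $C_j$ occupied by its dedicated agents. Let $y_j$ be the frequency of traversing path $j$, summed over all agents. Then
$$y_j\ge\max(\rho_j,1/P),\qquad K=\sum_jy_jL_j\ge L\sum_jy_j.$$

By (2) and the Chinese remainder theorem,
$$1-\mu(o)=\prod_j(1-\rho_j)\prod_{i\text{ aperiodic}}(1-\mathbb I_i(o)).$$
All invariant probabilities are at most $1/L$, so some $\rho_j$ equals 1. By symmetry, assume $j\le P/2$. Then $\sum_{j\le P/2}y_j\ge3/2-1/P$.

Put $Y=\sum_{j>P/2}y_j$, and suppose that $Y<1$. We apply the analogous formula to $u_2$. The aperiodic agents satisfy $\sum_i\mathbb I_i(u_2)\le\sum_{j>P/2}(y_j-\rho_j)$, and we have $(1-\rho_j)e^{-(y_j-\rho_j)}\ge1-y_j$. Hence $1/2\ge\prod_{j>P/2}(1-y_j)^{1+\varepsilon}$. Since $y_j\ge1/P$,
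$$\prod_{j>P/2}(1-y_j)\ge\Big(1-\frac1P\Big)^{P/2}\Big(1-\frac{Y-1/2}{1-1/P}\Big).$$
As $P\to\infty$ and $\varepsilon\to0$, this yields $Y\ge3/2-\sqrt e/2-o(1)$. The same bound holds trivially if $Y\ge1$. Therefore $K\ge(3-\sqrt e/2-o(1))L$. ∎

### A.4 A Proof of Theorem 3(b)

**Upper bound.** Let $k$ agents meet $\mathit{Obj}$, and let $x$ be the flow from (3).

First consider the colors with $\mathit{Obj}(c)\le1/2$. Put $y=(x/k+x^\circ)/2$. A *group* consists of $4k$ agents using $\sigma_y$, started in independent uniformly random cyclic classes. Let $Z$ be the frequency of $c$ achieved by a group, and put $m=\min(1,4k\,y(V_c))$. Then $\mathit{Obj}(c)\le m/2$ and $Z\le m$. By (2),
$$\mathbb EZ=1-(1-y(V_c))^{4k}\ge(1-1/e)\,m.$$
Hence $\mathbb P(Z\ge m/2)\ge1-2/e>1/4$. By the union bound, some choice of $\lceil4\ln n\rceil$ groups serves all these colors.

For the remaining colors, decompose $x$ into simple cycles $C$ with weights $w_C$, so that $\sum_Cw_C|C|=k$. For each power of two $s\le|C|$, the *team* $(C,s)$ consists of $\lceil3|C|\ln n/s\rceil$ agents following $C$.

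If a team is placed at random, it misses a given color with at least $s$ vertices on $C$ at a given time with probability at most $n^{-3}$. There are at most $n^2$ pairs of a color and a time modulo $|C|$. So we can fix a placement that occupies all such colors permanently.

Give the team $(C,s)$ the weight $4sw_C$. Let $\mathit{Obj}(c)>1/2$. For each cycle $C$ meeting $V_c$, consider the $s$ with $s\le|C\cap V_c|<2s$. These teams occupy $c$ permanently, and their total weight is at least $2x(V_c)\ge1$. We thus have a fractional cover of the remaining colors by teams. Taking the size of a team as its cost, the cover costs
$$\sum_{C,s}4sw_C\cdot O(|C|\ln n/s)=O(k\log^2n).$$
A weighted set cover instance with at most $n$ elements has an integral cover costing at most $1+\ln n$ times any fractional cover [Chvátal, 1979]. Hence $O(k\log^3n)$ agents suffice.

**Lower bound.** Let $b$ be large and $R=2^{5b}$. We identify $\mathbb Z_R$ with $\{0,\dots,R-1\}$. A *pattern* is a map $f:\mathbb Z_R\to\{1,\dots,R\}$. It *defeats* a tuple $X=(X_1,\dots,X_R)$ of subsets of $\mathbb Z_R$ if, for every $j$, some translate of $X_j$ is disjoint from $f^{-1}(j)$.

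**Lemma 2.** *There are $R^3$ patterns such that every $X$ with $\sum_j|X_j|\le Rb^3/2$ is defeated by one of them.*

*Proof.* Generate a random pattern by three uniform choices: a number $h\in\{2^{b+1},2^{b+2},\dots,2^{2b}\}$, an $h$-element set $J\subseteq\{1,\dots,R\}$, and a map $f:\mathbb Z_R\to J$. We show that it defeats a fixed $X$ with probability at least $1/R$. The lemma then follows by the union bound, because $2^{R^2}(1-1/R)^{R^3}<1$.

Let $N_h$ be the number of $j$ with $|X_j|>hb$. Summing a geometric series for each $j$ gives
$$\sum_hhb\,N_h\le2\sum_j|X_j|\le Rb^3.$$
So one of the $b$ values of $h$ satisfies $N_h\le Rb/h$. Condition on this value. The set $J$ avoids these $N_h$ indices with probability at least $(1-2b/h)^h\ge2^{-4b}$. Condition on this event too. Every other index then belongs to $J$ with probability at most $2h/R$.

Fix $J$ and $j\in J$. Put $a=|X_j|\le hb$ and $\lambda=1-1/h$. Let $U$ count the $t\in\mathbb Z_R$ for which $X_j+t$ avoids $f^{-1}(j)$. Then $\mathbb EU=R\lambda^a$. The size $\omega$ of the intersection of two independent random translates of $X_j$ lies in $[0,a]$ and has mean $a^2/R$. By convexity,
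$$\mathbb EU^2=R^2\,\mathbb E\lambda^{2a-\omega}\le R^2\big(\lambda^{2a}+(a/R)\lambda^a\big).$$
Chebyshev's inequality gives $\mathbb P(U=0)\le(a/R)\lambda^{-a}\le4^ba/R$.

Indices outside $J$ have an empty preimage. So the conditional probability that $f$ does not defeat $X$ is at most
$$\sum_j\frac{2h}R\cdot\frac{4^b|X_j|}R\le\frac{b^3}{2^b}\le\frac12.$$
Altogether, $f$ defeats $X$ with probability at least $2^{-4b}/(2b)\ge1/R$. ∎

Let $f_1,\dots,f_{R^3}$ be these patterns. Put $L=R^5$, and choose distinct primes $L_1,\dots,L_R\in[L,2L]$. The graph consists of a vertex $o$ with a self-loop, and cycles $C_1,\dots,C_R$ of these lengths sharing only $o$. It has at most $2^{30b+1}$ vertices.

Number the vertices along $C_j$ by $\mathbb Z_{L_j}$, starting with $o=0$. For each $0\le r<R$, give color $i$ to the vertex with number $iR+r$ on the cycle $C_{f_i(r)}$. The colors $1,\dots,R^3$ have objective 1. All other vertices get an extra color with objective 0.

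*Agents with memory.* Assign $\lceil L_j/R\rceil$ agents to $C_j$. They wait in $o$ so that a lap takes $R\lceil L_j/R\rceil$ steps, and one of them departs at each multiple of $R$. At time $t$, every vertex other than $o$ whose number is congruent to $t$ modulo $R$ is occupied. So all the colors $1,\dots,R^3$ are occupied, and $k_{HR}\le3L$.

*Memoryless agents.* Let $K$ MR agents meet the objective. An agent that is not dedicated to a single $C_j$ is aperiodic and visits $o$. Its factor (2) is therefore positive for every color $i$.

Let $Y_j\subseteq\mathbb Z_{L_j}$ be the initial positions of the agents dedicated to $C_j$. For every color $i$, there is a $j$ such that $Y_j$ meets all translates of $f_i^{-1}(j)$ in $\mathbb Z_{L_j}$. Otherwise, the Chinese remainder theorem would give a time at which no dedicated agent occupies color $i$.

By averaging, some translate of $Y_j$ has at most $2R|Y_j|/L$ elements in $\{0,\dots,2R-1\}$. Let $X_j$ be the set of their residues modulo $R$. For $0\le t<R$, the integer shift $f_i^{-1}(j)+t$ lies in $\{0,\dots,2R-1\}$. So if $Y_j$ meets all translates of $f_i^{-1}(j)$ in $\mathbb Z_{L_j}$, then $X_j$ meets all its translates in $\mathbb Z_R$.

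Hence no $f_i$ defeats $X$, and Lemma 2 gives $2RK/L>Rb^3/2$. The exchange rate is at least $b^3/12=\Omega(\log^3n)$. ∎

### A.5 A Proof of the Lower Bound in Theorem 4(a)

The last two proofs use the following consequence of (1).

**Lemma 3.** *Suppose that a $T$-clocked strategy, started in any vertex with counter value 0, is outside $V_c$ at time $t$ with probability at most $\varepsilon_t$, for $0\le t<T$. Then its staggered profile satisfies $1-\mu(c)\le\prod_{t<T}\varepsilon_t$.*

*Proof.* At every time, each counter value is held by exactly one agent. From time $T$ on, every agent has already passed through the value 0, so the product in (1) is at most $\prod_t\varepsilon_t$. ∎

Let $m\ge1$ and $M=3m+2$. The MDP has non-deterministic vertices $a_j$ for $j\in\mathbb Z_{2M}$ and $w$, and stochastic vertices $v_1,\dots,v_m$ and $z$. Thus $n=7m+6$. All probabilities are $1/2$, and the edges are:

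- $a_j\to a_{j+1}$, forming a ring;
- $a_0\to v_i$ and $a_{1-i}\to v_i$;
- $v_i\to a_{M+2}$ and $v_i\to a_{M+2-i}$;
- $a_0\to z$, $z\to z$, $z\to w$, $w\to w$ and $w\to v_1$.

**The rate is finite.** The ring vertices and $w$ are MR-guardable. The vertex $z$ is not guardable, since it belongs to no $\mathrm{Pre}^r(\{z\})$ with $r\ge1$. By Theorem 2, it remains to show that no $v_i$ is guardable.

Let $I$ be the set of the residues $1-i,\dots,0$ modulo $M$. Suppose that $r,r-l\in I$ for some $1\le l\le m$. Since $M>2m$, it follows that $l<i$ and $r-l+1\in I$.

We claim that for $r\ge1$, the set $\mathrm{Pre}^r(\{v_i\})$ can contain only

- the vertex $w$,
- vertices $a_j$ with $j+r-1\in I$,
- vertices $v_l$ with $r,\,r-l\in I$.

For $r=1$, the only members other than $w$ are $a_0$ and $a_{1-i}$. Consider the step from $r$ to $r+1$. The vertex $z$ stays excluded because of its self-loop. If $a_j$ qualifies through $a_{j+1}$, then $j+r\in I$. If it qualifies through $v_l$, then $j+r\in\{r,r-l+1\}\subseteq I$. If $v_l$ qualifies, then its two successors give $r+1,\,r+1-l\in I$.

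This proves the claim. The last item forces $l<i$, so $v_i\notin\mathrm{Pre}^r(\{v_i\})$.

**Agents with memory.** From $v_i$ with $i<m$, an agent can surely be in $v_{i+1}$ after exactly $M$ steps, because after $M-1$ steps it is in $a_0$ or $a_{-i}$.

Let $N$ be large and $T=N+mM$. Consider the $T$-clocked strategy that spends $N$ steps heading for $w$ and waiting there. From any vertex, it is in $w$ at time $N$ except with probability at most $\varepsilon=2^{-(N-2M-1)}$. From $w$, it then visits each $v_i$ at time $N+1+(i-1)M$. By Lemma 3, $T$ agents meet the objective asking for $1-\varepsilon$ at every $v_i$.

**Memoryless agents.** After leaving $\{v_1,\dots,v_m\}$, an agent makes more than $2m$ forced steps along the ring. So $\sum_i\mathbb I(v_i)\le1/(2m)$ for every MR agent.

If the agent's BSCC contains $v_i$, then it contains two paths from $v_i$ to $a_{M+2}$ whose lengths differ by $i$. Its period $d$ is then at most $m$, and $d\,\mathbb I(v_i)\le1/2$. By (2), the time average of $-\ln\bar q$ for the vertex $v_i$ is
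$$-\tfrac1d\ln\big(1-d\,\mathbb I(v_i)\big)\le2\,\mathbb I(v_i).$$

For $K$ agents, some $v_i$ has total invariant probability at most $K/(2m^2)$. Jensen's inequality gives $1-\mu(v_i)\ge e^{-K/m^2}$. Meeting the objective thus requires $K\ge m^2(N-2M-1)\ln2$. Letting $N\to\infty$, we obtain $\mathit{Rate}(D)\ge m^2\ln2$. ∎

### A.6 A Proof of the Lower Bound in Theorem 4(b)

Let $b\ge1$. For $0\le i\le b$ and $j\in\mathbb Z_{24}$, the MDP has a non-deterministic vertex $u_{i,j}$ and a stochastic vertex $s_{i,j}$. For $i\ge1$, it also has a stochastic vertex $s'_{i,j}$. In addition, there are stochastic vertices $o,z$ and a non-deterministic vertex $w$.

| vertex | successors |
|---|---|
| $u_{i,j}$ | $s_{i,j}$; also $s'_{i,j}$ if $i\ge1$; also $z$ if $(i,j)=(b,12)$ |
| $s_{i,j}$ | $o$ and $u_{i,j-1}$; also $u_{i,j}$ if $i\ge1$ |
| $s'_{i,j}$ | $o$ and the four $u_{i-1,j'}$ with $\lfloor j'/4\rfloor\equiv j\pmod 6$ |
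| $o$ | $o$ and $u_{b,12}$ |
| $z$ | $z$ and $w$ |
| $w$ | $w$ and $o$ |

All distributions are uniform. So $n=72b+51$, and all probabilities are at least $1/5$. The vertices $z$, $w$ and all $u_{i,0}$ form one color, which is MR-guardable by staying in $w$. The remaining vertices form the color $c$.

Given $A\subseteq\mathbb N$ with $0\in A$, put $W_0=V_c$, and for $r\ge1$ put
$$W_r=\begin{cases}V_c\cap\mathrm{Pre}(W_{r-1})&\text{if }r\in A,\\ \mathrm{Pre}(W_{r-1})&\text{otherwise.}\end{cases}$$
An agent that starts in $W_r$ and counts down from $r$ can surely be in $V_c$ whenever the count belongs to $A$. We say that the vertices outside $W_r$ are *lost at $r$*. Note that $z$ is always lost.

Intuitively, each element of $A$ starts a base-4 timer whose digits are the lost vertices $u_{i,j}$. One timer eventually makes all of $V_c$ lost. However, exponentially many suitably shifted timers can overlap without causing this prematurely.

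**The rate is finite.** Take $A=\{0\}$. We show by induction on $t$ that $u_{i,j}$ is lost at $2t$ for
$$j=J(i,t):=\lfloor\max(0,t-i)/4^i\rfloor.$$
For $t=0$, this holds because $u_{i,0}\notin V_c$. Let $t\ge1$. We have $J(0,t-1)=J(0,t)-1$. For $i\ge1$, we have $J(i,t-1)\in\{j-1,j\}$ and $\lfloor J(i-1,t-1)/4\rfloor=j$. So all successors of $u_{i,j}$ are lost at $2t-1$, which completes the induction.

In particular, $u_{b,12}$ is lost at some point. From then on, $o$ is lost forever, and two steps later so are all vertices except possibly $w$. Thus $\mathrm{Pre}^r(V_c)\cap V_c=\emptyset$ for all large $r$, and $c$ is not guardable. The rate is finite by Theorem 2.

**Many sure visits.** Now let
$$B=\Big\{6\sum_{l<b}\epsilon_l4^l:\epsilon_l\in\{0,1\}\Big\},\qquad A=\{2t:t\in B\}.$$
Then $|A|=2^b$ and $r_0:=\max A<4^{b+1}$. Define the *lag* of $u_{i,j}$ at $2t$ as $\lfloor t/4^i\rfloor-j$ modulo 24. We prove the following by induction on $r\le r_0$:

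1. The vertex $o$ is not lost at $r$.
2. If $u_{i,j}$ is lost at $r$, then $r$ is even and the lag belongs to $\{0,\dots,9\}$.

Both statements hold for $r=0$. In the considered range, the lag of $u_{b,12}$ is always 12 or 13. Hence neither successor of $o$ is lost at $r-1$, which gives statement 1.

For statement 2, suppose first that $u_{i,j}$ is lost because of its color. Then $j=0$ and $r=2t$ with $t\in B$. The remainder of $t$ modulo $24\cdot4^i$ is at most $6\sum_{l\le i}4^l<8\cdot4^i$, so the lag is at most 7.

Otherwise, all successors of $u_{i,j}$ are lost at $r-1$. The vertices $s_{i,j}$ and $s'_{i,j}$ belong to $V_c$, so each has a successor lost at $r-2$. By statement 1, this successor is not $o$. Hence $r=2t$ is even.

- For $i=0$, the lag equals that of $u_{0,j-1}$ at $r-2$, and we are done.
- For $i\ge1$, the lost successor of $s_{i,j}$ shows that the lag lies in $\{-1,\dots,10\}$ modulo 24. The lost successor $u_{i-1,j'}$ of $s'_{i,j}$ satisfies $j'\equiv\lfloor t/4^{i-1}\rfloor-l\pmod{24}$ for some $0\le l\le10$. Therefore $j\equiv\lfloor j'/4\rfloor\equiv\lfloor t/4^i\rfloor-l'\pmod 6$ for some $0\le l'\le3$. This excludes the lags $-1$ and $10$.

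The induction is complete, and so $o\in W_{r_0}$.

**Agents with memory.** Suppose that an agent moves from $u_{b,12}$ to $z$, moves from every other $u_{i,j}$ to $s_{i,j}$, and stays in $w$. From any vertex, it reaches $w$ within five steps with probability at least $1/20$. If $N$ is a multiple of 5, it is therefore in $w$ at time $N$ except with probability at most $e^{-N/100}$.

From $w$, it can step to $o$ and then be in $V_c$ at $2^b$ fixed times within the next $r_0$ steps. This defines a $T$-clocked strategy with $T=N+r_0+2$. By Lemma 3, $T$ agents meet the objective asking for $1-\exp(-2^bN/100)$ at $c$.

**Memoryless agents.** Every BSCC of an MR strategy either equals $\{w\}$ or contains $o$. In both cases, it is aperiodic.

Consider the decreasing sequence $Z_0=V_c$, $Z_{r+1}=V_c\cap\mathrm{Pre}(Z_r)$. It stabilizes within $n-1$ steps, and its limit is empty because $c$ is not guardable. Hence, from any vertex, an agent is outside $V_c$ at one of the times $0,\dots,n-1$ with probability at least $5^{-n}$. So every MR agent satisfies
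$$1-\mathbb I(V_c)\ge5^{-n}/n\ge10^{-n}.$$

By (2), $K$ memoryless agents have $1-\mu(c)\ge10^{-nK}$. Meeting the objective thus requires $Kn\ln10\ge2^bN/100$. Letting $N\to\infty$, we obtain
$$\mathit{Rate}(D)\ge\frac{2^b}{100\,n\ln10}=2^{\Omega(n)}.\qquad∎$$
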